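# Adaptation and Learning over Totally Asynchronous Networks: Worst-Case Performance Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed computed the steady-state mean-square deviation (MSD) of diffusion networks whose asynchronous events are drawn independently over time. In this work we remove the statistical model. Each agent combines the last iterates it has received. Update times, packet losses, and delays are arbitrary and unbounded, provided that they do not depend on the data and no iterate is reused forever. We determine the worst-case MSD over all such schedules. For symmetric weights with self-weight $\theta$ and equally noisy agents, it equals $2/(1+\theta)$ times the synchronous MSD, to first order in the step-size. Total asynchrony therefore costs at most 3 dB on any graph, and the $N$-fold gain from cooperation survives. Letting $\theta$ tend to one recovers the centralized MSD. Only the aggregate cost needs to be strongly convex, and neither the step-size condition nor the steady-state error terms depend on the schedule. We also characterize the combination matrices with the best worst-case MSD. They must be reversible, and on a directed ring the loss is of order $N$.

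## I. Introduction

The three-part study [1]–[3] asked whether an adaptive network can tolerate asynchronous behavior and still perform like a synchronous or centralized solution. Its performance analysis [2] treats step-sizes and combination matrices $A_i$ that are independent and identically distributed over time, and expresses the MSD through the Perron eigenvector of $\mathbb E(A_i\otimes A_i)$. That description is unavailable when outages come in bursts, when agents slow down for long periods, or when messages arrive late. Even within the model, the formula can exceed the synchronous MSD by a factor proportional to the number of agents $N$ (see Section IV-B).

Here we let each agent keep the last iterate received from each neighbor and reuse it until another arrives. We allow total asynchrony in the sense of [4], [5], and address three questions:

- Does cooperation still reduce the MSD by a factor of order $N$?
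- What is the largest loss that a schedule can cause, and can it be avoided?
- Which combination matrices withstand asynchrony best?

For a symmetric combination matrix with self-weights $\theta$, equal gradient noise covariances, and step-size $\mu$, we will show that

$$\sup_{\text{schedules}}\mathrm{MSD}=\frac{2}{1+\theta}\,\mathrm{MSD}^{\rm sync}+O(\mu^{3/2}),\tag{1}$$

where $\mathrm{MSD}^{\rm sync}$ is of order $\mu/N$. To first order, the supremum is attained whenever agents update one at a time with no delays. Stale information thus cannot raise the noise floor any further. With self-weights that approach one as $\mu\to0$, we obtain

$$\sup_{\text{schedules}}\mathrm{MSD}=\mathrm{MSD}^{\rm sync}+O(\mu^{7/6}).\tag{2}$$

The closest earlier results concern either exact gradients or restricted schedules. Wu *et al.* [6] proved that the same recursion converges under total asynchrony when gradients are exact and every cost is convex. Zhou and Pu [7] analyzed a stochastic variant for nonconvex costs. They assume bounded delays, and their noise term grows with both the delay bound and $N$. Spiridonoff *et al.* [8] obtained asymptotically centralized performance, even on directed graphs, with a push-sum method that exchanges running sums. They assume bounds on delays, consecutive losses, and idle times. The methods of [9], [10] retain the $N$-fold gain by coordinating neighbors so that averaging is doubly stochastic. Without that property, excess variance is known to appear [11], [12], and periodic weights can destroy the gain of push-pull methods [13]. We know of no earlier bound that retains the factor $1/N$ for the present recursion under arbitrary schedules, even with bounded delays.

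The main statements and their short proofs appear in the body. Longer arguments are in the appendices.

*Notation:* All quantities are real. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum absolute row sum. For a random vector, $\|x\|_{L^r}=(\mathbb E\|x\|^r)^{1/r}$. The all-ones vector is $\mathbf 1$. Constants in $O(\cdot)$ may depend on the network but never on the schedule.

## II. Network Error Dynamics

Let $A=[a_{\ell k}]$ be a primitive left-stochastic matrix of size $N\ge2$, where $a_{\ell k}$ is the weight that agent $k$ gives to agent $\ell$. Let $\mathcal N_k=\{\ell:a_{\ell k}>0\}$, and let $p$ be the Perron eigenvector, so that $Ap=p$ and $\mathbf 1^{\mathsf T}p=1$. The agents seek the minimizer $w^o\in\mathbb R^M$ of

$$J(w)\triangleq\sum_{k=1}^N p_kJ_k(w).\tag{3}$$

We call $A$ *reversible* if

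$$p_k\,a_{\ell k}=p_\ell\,a_{k\ell}\qquad\text{for all }k,\ell.\tag{4}$$

The Metropolis, uniform averaging, and Hastings rules on undirected graphs are reversible [14].

Number the updates of the whole network by $i=1,2,\dots$ in order of completion. The indices $1-N,\dots,0$ label deterministic initial values, one per agent. Index $i$ belongs to agent $k(i)$. For each $\ell\in\mathcal N_{k(i)}$, update $i$ reads a value of agent $\ell$ whose index is $s(\ell,i)<i$. The collection $\mathcal S=\{k(i),s(\ell,i)\}$ is the *schedule*. For any sequence $\{x_i\}$, write

$$\bar x_i\triangleq\sum_{\ell\in\mathcal N_{k(i)}}a_{\ell k(i)}\,x_{s(\ell,i)}.\tag{5}$$

With $g_i(\cdot)$ denoting a stochastic gradient of $J_{k(i)}$, the diffusion strategy is

$$w_i=\bar\psi_i,\qquad \psi_i=w_i-\mu\,g_i(w_i).\tag{6}$$

In the *synchronous* schedule, every agent reads the values of the previous round, and (6) is the usual adapt-then-combine strategy. In a *sequential* schedule, $s(\ell,i)$ is always the latest index of agent $\ell$ before $i$.

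**Assumption 1 (Total asynchrony).** The schedule is deterministic, and each value is read only finitely many times. ∎

Random schedules that are independent of the data are covered by conditioning. We measure progress by the *level*

$$n(i)\triangleq 1+\min_{\ell\in\mathcal N_{k(i)}} n(s(\ell,i)),\qquad n(i)\triangleq0\ \text{ for } i\le0.\tag{7}$$

By induction, only finitely many indices lie below any given level, so $n(i)\to\infty$. To interpret the level, divide time into rounds, each long enough for every agent to perform an update and deliver the result. If old messages never overwrite newer ones, every update started after $n$ rounds has level greater than $n$.

**Assumption 2 (Costs and gradient noise).**

1. The aggregate cost $J$ is $\lambda$-strongly convex. Its Hessian $H$ at $w^o$ satisfies $\|\nabla J(w^o+x)-Hx\|\le\tau\|x\|^2$ for all $x$.
2. The random functions $g_i(\cdot)$ are independent, and the law of $g_i$ depends only on $k(i)$. For all $w,w'$,

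$$\mathbb E\,g_i(w)=\nabla J_{k(i)}(w),\quad \|g_i(w)-g_i(w')\|_{L^2}\le\delta\|w-w'\|,\quad \|g_i(w^o)\|_{L^4}\le\sigma.\tag{8}$$

We denote by $R_k$ the covariance of $g_i(w^o)$ when $k(i)=k$. ∎

The individual costs may be nonconvex and may have different minimizers. The noise model, on the other hand, is that of independent samples, whereas [2] allows martingale differences.

The network enters the error terms through

$$Z\triangleq\sum_{t\ge0}\big[(A^{\mathsf T})^t-\mathbf 1p^{\mathsf T}\big],\qquad \kappa\triangleq\max\Big\{\|Z\|_\infty,\ \frac{\max_kp_k}{\min_kp_k}\Big\}.\tag{9}$$

The matrix $Z$ is the unique solution of $(I-A^{\mathsf T})Z=I-\mathbf 1p^{\mathsf T}$ with $p^{\mathsf T}Z=0$. Its norm is at most a constant times the mixing time of $A$.

Fix any $\alpha\in(0,2)$, and put $\gamma=1-\alpha\mu\lambda$ and $\Delta=\max_{i\le0}\|\psi_i-w^o\|$. The symbol $C$ denotes constants that depend only on $\lambda,\delta,\sigma,\tau,M,\alpha$. They do not depend on $N$, $A$, $\mu$, or $\mathcal S$.

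**Assumption 3 (Small step-size).** We have $\mu\kappa^2\le c_0$, where $c_0>0$ is sufficiently small and depends on the same parameters as $C$. ∎

Our performance measures refer to the worst agent at the worst times:

$$\mathrm{MSD}(\mathcal S)\triangleq\limsup_{i\to\infty}\mathbb E\|w_i-w^o\|^2,\qquad \mathrm{MSD}^{\rm wc}\triangleq\sup_{\mathcal S}\mathrm{MSD}(\mathcal S).\tag{10}$$

### A. Long-Term Error Dynamics

Following [2], we compare (6) with a linear model. Let $v_i^o=\nabla J_{k(i)}(w^o)-g_i(w^o)$ and

$$y_i=(I-\mu H)\bar y_i+\mu v_i^o,\qquad y_i=0\ \text{ for }i\le0.\tag{11}$$

**Theorem 1 (Schedule-independent approximation).** *Under Assumptions 1–3, whether or not $A$ is reversible, for all $i\ge1$,*

$$\mathbb E\|w_i-w^o-y_i\|^2\le C\mu^2\kappa^4+C\gamma^{n(i)}\Delta^2.\tag{12}$$

*Proof:* See Appendix A. ∎

Every agent in (11) uses the same Hessian, and the limit point $w^o$ does not depend on how often each agent updates. Such conclusions are usually derived from near-agreement among the agents, which can fail here. For example, if every value is read exactly two rounds after it is produced, then the even and odd rounds form independent runs. The proof uses a change of variables instead, based on the Poisson equation technique of stochastic approximation [15].

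Let $H=\sum_m h_mu_mu_m^{\mathsf T}$ with orthonormal $\{u_m\}$. Each coordinate $u_m^{\mathsf T}y_i$ obeys a scalar recursion

$$z_i=\beta\bar z_i+\xi_i,\qquad z_i=0\ \text{ for }i\le0,\tag{13}$$

where the $\xi_i$ are independent with zero mean and variance $q_{k(i)}$, and

$$\beta=1-\mu h_m,\qquad q_k=\mu^2u_m^{\mathsf T}R_ku_m.\tag{14}$$

For the synchronous schedule, the limiting variance at agent $k$ is $\sum_{t\ge0}\beta^{2t}\sum_\ell[A^t]_{\ell k}^2q_\ell$. Since $A^t\to p\mathbf 1^{\mathsf T}$ geometrically, Theorem 1 recovers the known expression

$$\mathrm{MSD}^{\rm sync}=\frac\mu2\,\mathrm{Tr}\Big(H^{-1}\sum_kp_k^2R_k\Big)+O(\mu^{3/2}).\tag{15}$$

To first order, this is also the MSD of a centralized processor that fuses the $N$ gradients with weights $p_k$ [14].

### B. Error Covariance Bound

Under a general schedule, the covariance of (13) satisfies no recursion of fixed dimension. It can nevertheless be bounded entry by entry. For $0<\beta<1$, let

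$$G\triangleq(I-\beta A^{\mathsf T})^{-1},\quad P\triangleq\mathrm{diag}(p),\quad\Phi\triangleq GP^{-1},\quad c_k\triangleq\frac{p_kq_k}{1+\beta a_{kk}}.\tag{16}$$

**Theorem 2 (Covariance domination).** *Let $A$ be reversible. For every schedule and all $i,j$, recursion (13) satisfies*

$$\mathbb E\,z_iz_j\le\big(\max_kc_k\big)\,\Phi_{k(i)k(j)}.\tag{17}$$

*For every sequential schedule,*

$$\liminf_{i\to\infty}\Big[\mathbb E z_i^2-\big(\min_kc_k\big)\Phi_{k(i)k(i)}\Big]\ge0.\tag{18}$$

*Proof:* By (4), the matrix $\Phi^{-1}=P-\beta PA^{\mathsf T}$ is symmetric. It is strictly diagonally dominant with positive diagonal, so $\Phi$ is symmetric and positive definite. The entries of $\Phi$ are nonnegative. From $\beta A^{\mathsf T}G=G-I$ and symmetry,

$$\beta A^{\mathsf T}\Phi=\beta\Phi A=\Phi-P^{-1},\qquad \beta^2[A^{\mathsf T}\Phi A]_{kk}=\Phi_{kk}-\frac{1+\beta a_{kk}}{p_k}.\tag{19}$$

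Let $c=\max_kc_k$. We prove (17) by induction on $\max(i,j)$. It holds for the initial indices. Take $i\ge1$ and write $k=k(i)$. If $j<i$, then $\xi_i$ is independent of $z_j$, and

$$\mathbb E z_iz_j=\beta\sum_\ell a_{\ell k}\,\mathbb E z_{s(\ell,i)}z_j\le c\,[\beta A^{\mathsf T}\Phi]_{k\,k(j)}\le c\,\Phi_{k\,k(j)}.$$

If $j=i$, then

$$\mathbb Ez_i^2\le c\,\beta^2[A^{\mathsf T}\Phi A]_{kk}+q_k\le c\,\Phi_{kk}.$$

The case $j>i$ follows from the symmetry of $\Phi$.

For (18), let $c=\min_kc_k$. Run a copy of (13) with noise variances $c(1+\beta a_{kk})/p_k\le q_k$. Start it from a zero-mean vector of covariance $c\Phi$ that is independent of the noise. By (19), a sequential update leaves the covariance of the $N$ latest values equal to $c\Phi$. The contribution of the initial vector decays like $\beta^{n(i)}$. The remaining contribution has variance at most $\mathbb Ez_i^2$, which proves (18). ∎

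The variance of $z_i$ counts the weighted meetings of two random walks that trace the schedule backward from $i$. The schedule decides which walk moves next, but cannot change where it moves. Reversibility supplies one potential $\Phi$ that works for either choice. This idea comes from the study of two tokens moved by an adversary in [16], where it bounds meeting times. The invariance used for (18) is that of over-relaxed Gaussian Gibbs sampling [17]; stability and the mean of Gaussian samplers with stale values are studied in [18]. Reversibility and coupled walks are also used in [19] for averaging with Poisson clocks and no delays.

We will need one estimate for $G$, valid without reversibility. We have

$$G-\frac{\mathbf 1p^{\mathsf T}}{1-\beta}=G(I-A^{\mathsf T})Z=\big[I-(1-\beta)GA^{\mathsf T}\big]Z.$$

Since $(1-\beta)GA^{\mathsf T}$ is right-stochastic, it follows that

$$\Big|G_{kk}-\frac{p_k}{1-\beta}\Big|\le2\kappa.\tag{20}$$

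## III. Steady-State Performance

### A. Worst-Case MSD

Define

$$\Lambda_+\triangleq\sum_{m=1}^M\frac1{h_m}\max_k\frac{p_k\,u_m^{\mathsf T}R_ku_m}{1+a_{kk}},\tag{21}$$

and define $\Lambda_-$ in the same way with the minimum over $k$.

**Theorem 3 (MSD under total asynchrony).** *Let $A$ be reversible and let Assumptions 1–3 hold. For every schedule and every $i\ge1$,*

$$\|w_i-w^o\|_{L^2}\le\sqrt{\mu\Lambda_+}+C\mu\kappa^2+C\gamma^{n(i)/2}\Delta.\tag{22}$$

*For every sequential schedule,*

$$\liminf_{i\to\infty}\|w_i-w^o\|_{L^2}\ge\sqrt{\mu\Lambda_-}-C\mu\kappa^2.\tag{23}$$

*Proof:* Apply Theorem 2 with the parameters (14). For any $k$ and $\ell$, we have $c_\ell/p_k\le\mu^2\sigma^2\kappa$. Estimate (20) therefore gives

$$\Big|c_\ell\Phi_{kk}-\frac{\mu}{h_m}\cdot\frac{p_\ell\,u_m^{\mathsf T}R_\ell u_m}{1+a_{\ell\ell}}\Big|\le 2\mu^2\sigma^2\kappa^2+\mu^2\sigma^2,$$

where the last term accounts for replacing $\beta a_{\ell\ell}$ by $a_{\ell\ell}$. Summing over $m$ yields $\mathbb E\|y_i\|^2\le\mu\Lambda_++C\mu^2\kappa^2$. For sequential schedules it also yields $\liminf_i\mathbb E\|y_i\|^2\ge\mu\Lambda_--C\mu^2\kappa^2$. Theorem 1 and the triangle inequality complete the proof. ∎

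Since $\alpha$ can be close to $2$, the mean-square decay per level matches the synchronous guarantee of $(1-\mu\lambda)^2$ per round as closely as desired.

We say that the network is *equalized* if $p_kR_k$ does not depend on $k$. This holds for symmetric $A$ and equal noise covariances. It also holds when $R_k=\sigma_k^2R$ and $p_k\propto\sigma_k^{-2}$. The latter choice minimizes (15) for agents with a common minimizer and Hessian, and the Hastings rule realizes it on any connected undirected graph [14].

**Corollary 1 (Price of asynchrony).** *Let the network be reversible and equalized, and let $\theta=\min_ka_{kk}$. Then*

$$\mathrm{MSD}^{\rm wc}\le\frac2{1+\theta}\,\mathrm{MSD}^{\rm sync}+O(\mu^{3/2}).\tag{24}$$

*If all self-weights equal $\theta$, then equality holds, and every sequential schedule attains it up to $O(\mu^{3/2})$.*

*Proof:* Write $R^\circ=p_kR_k$. The sum in (15) equals $R^\circ$, while

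$$\Lambda_+=\frac{\mathrm{Tr}(H^{-1}R^\circ)}{1+\min_ka_{kk}},\qquad\Lambda_-=\frac{\mathrm{Tr}(H^{-1}R^\circ)}{1+\max_ka_{kk}}.$$

Now apply Theorem 3. ∎

**Corollary 2 (Centralized performance on every schedule).** *Let the network be reversible and equalized. Run (6) with $(1-\eta)I+\eta A$ in place of $A$, where $\eta=\mu^{1/6}$. Then (2) holds, and the decay factor per level is still $\gamma$.*

*Proof:* The new matrix is reversible with the same $p$, and $Z$ becomes $Z/\eta$. Hence the new value of $\mu\kappa^2$ is $O(\mu^{2/3})$, and Assumption 3 holds for small $\mu$. The self-weights lie in $[1-\eta,1]$, so $\Lambda_\pm=\frac12\mathrm{Tr}(H^{-1}R^\circ)+O(\mu^{1/6})$. Squaring (22) and (23) gives the result. ∎

### B. Large Networks

Assumption 3 is restrictive when the network mixes slowly. The next two results do not use it.

**Corollary 3 (Quadratic costs).** *Let $A$ be symmetric and let $\theta=\min_ka_{kk}$. Suppose $g_i(w)=H(w-w^o)-v_i^o$, with $R_k=R$ for all $k$ and $0<\mu<1/\|H\|$. Under every schedule, the steady-state MSD of each agent is at most $2/(1+\theta)$ times its synchronous value, with no error term.*

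*Proof:* Here $w_i-w^o=\bar y_i$, up to a vanishing transient. In each mode, (17) gives

$$\mathbb E\bar z_i^2\le \frac{q}{1+\beta\theta}\,[A^2(I-\beta A)^{-1}]_{kk}.$$

The synchronous limit is $q[A^2(I-\beta^2A^2)^{-1}]_{kk}$. Diagonalizing $A$ bounds the ratio by $(1+\beta)/(1+\beta\theta)\le2/(1+\theta)$. ∎

For the nonlinear counterpart, suppose that each $J_k$ is $\lambda$-strongly convex and that, for all $w,x$,

$$\|\nabla J_k(w+x)-\nabla J_k(w)-\nabla^2J_k(w)x\|\le\tau\|x\|^2.\tag{25}$$

For $\mu\le1/\delta$, the noise-free synchronous recursion is a contraction in the block maximum norm. Let $\{w_k^\star,\psi_k^\star\}$ be its fixed point. If the costs share a minimizer, as in [2], then $w_k^\star=w^o$. Let $\sigma_\star^2$ be the largest total variance of $g_i(w_{k(i)}^\star)$, and let $\Delta_\star=\max_{i\le0}\|\psi_i-\psi_{k(i)}^\star\|$.

**Theorem 4 (Network-independent step-size).** *In this setting, let $A$ be symmetric with second largest eigenvalue modulus $\rho$. Let Assumptions 1–2 hold and let $\mu\le\lambda/(4\delta^2)$. Put $\beta=1-\mu\lambda/2$ and*

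$$V\triangleq4\mu^2\sigma_\star^2\max_k[(I-\beta A)^{-1}]_{kk}\ \le\ \frac{8\mu\sigma_\star^2}{N\lambda}+\frac{4\mu^2\sigma_\star^2}{1-\rho}.\tag{26}$$

*Then, for every schedule and every $i\ge1$,*

$$\|w_i-w_{k(i)}^\star\|_{L^2}\le\sqrt V+\frac1\lambda\min\{\tau V,\delta\sqrt V\}+\beta^{n(i)-1}\Delta_\star.\tag{27}$$

*Proof:* See Appendix B. ∎

The two terms in (26) depend on $\mu$, $N$, and $\rho$ in the same way as the noise terms in standard synchronous bounds [20].

## IV. Choice of Combination Policy

### A. Optimal Policies

The leading term of (15) depends on $A$ only through $p$, so all doubly stochastic matrices are equally good under synchronous operation. Asynchrony separates them.

**Theorem 5 (Optimality of reversible policies).** *Let $A$ be any primitive left-stochastic matrix, and let Assumption 2 hold with $R_k=R\ne0$ for all $k$. Then*

$$\liminf_{\mu\to0}\frac{\mathrm{MSD}^{\rm wc}}{\mu\,\mathrm{Tr}(H^{-1}R)}\ge\frac1{N+\mathrm{Tr}(A)}.\tag{28}$$

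*Equality holds if and only if $A$ is reversible and $p_k$ is proportional to $1+a_{kk}$.*

*Proof:* See Appendix C. ∎

In particular, no matrix with all self-weights equal to $\theta$ improves on the value in (1), and exactly the symmetric ones attain it.

### B. Loss of the Cooperation Gain

Without reversibility or equalization, the loss can grow with $N$.

**Theorem 6 (Directed rings and slow agents).** *Let Assumption 2 hold.*

1. *Let $R_k=R$ for all $k$, and let $A$ be the directed ring with $a_{kk}=\theta\in(0,1)$ and $a_{k-1,k}=1-\theta$, with indices modulo $N$. Then*

$$\mathrm{MSD}^{\rm wc}\ge\frac N{1+\theta}\,\mathrm{MSD}^{\rm sync}-O(\mu^{3/2}).\tag{29}$$

2. *For any primitive left-stochastic $A$,*

$$\mathrm{MSD}^{\rm wc}\ge\frac\mu2\max_kp_k\mathrm{Tr}(H^{-1}R_k)-O(\mu^{3/2}).\tag{30}$$

*Proof:* See Appendix D. ∎

Part 2 shows that the maximum in (21) cannot be replaced by an average. For reversible $A$ and $R_k=\sigma_k^2R$, bounds (22) and (30) determine the worst-case MSD within a factor of two.

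The reuse of old values also matters. Consider identical agents on a line, with weight $1/3$ on each link. Suppose each message from $k+1$ to $k$ is lost independently with probability $1/2$, and all other messages arrive. If the weight of a lost message is added to the self-weight, we obtain an instance of [2]. The mean combination matrix has Perron entries $\bar p_{k+1}=\bar p_k/2$, so $\bar p_1>1/2$. Lemma 3 of [2] and the Cauchy–Schwarz inequality give $p_{1,1}\ge\bar p_1^2$, in the notation of that paper. By its Corollary 2, the first-order MSD is then at least one quarter of that of a lone agent, for every $N$. Under the same losses, Corollary 1 above bounds the first-order MSD of (6) by $3/(2N)$ times that of a lone agent.

## V. Conclusion

We determined the worst-case steady-state performance of diffusion learning under total asynchrony. With reversible, equalized weights and reuse of the last received iterates, no schedule costs more than 3 dB to first order, and large self-weights remove even this loss. Delays affect how long the network needs to reach a given level, but they do not enter the stability condition or the bound on the noise floor. Reversibility is necessary for the optimal worst-case MSD. The analysis does not cover schedules that depend on the data or aggregate costs that are not strongly convex.

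## Appendix A: Proof of Theorem 1

Take $w^o=0$. Write $f_k=\nabla J_k$, $f=\nabla J$, and $\epsilon=\mu\kappa^2$, so that $\mu\le\mu\kappa\le\epsilon\le c_0$. By (8), each $f_k$ is $\delta$-Lipschitz and $\|f_k(0)\|\le\sigma$. For $\mu\le1/\delta$, the map $T(x)=x-\mu f(x)$ is a contraction with factor $1-\mu\lambda$. We abbreviate $k=k(i)$ and $s_\ell=s(\ell,i)$.

*Step 1: Change of variables.* Let $Y_k=\sum_\ell Z_{k\ell}f_\ell$. This function is $\kappa\delta$-Lipschitz and satisfies

$$\|Y_k(x)\|\le C\kappa(1+\|x\|),\qquad Y_k-\sum_\ell a_{\ell k}Y_\ell=f_k-f.\tag{31}$$

For all indices, define $x_i=\psi_i+\mu Y_{k(i)}(\psi_i)$. Let $v_i=f_k(w_i)-g_i(w_i)$, which has zero mean given $g_1,\dots,g_{i-1}$. From (6), and from (31) evaluated at $w_i$, we get

$$x_i=T(\bar x_i)+\mu v_i+r_i,\tag{32}$$

where

$$r_i=\mu[f(\bar x_i)-f(w_i)]+\mu[Y_k(\psi_i)-Y_k(w_i)]+\mu\sum_\ell a_{\ell k}[Y_\ell(w_i)-Y_\ell(\psi_{s_\ell})].$$

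*Step 2: Size of the remainder.* Define nonnegative quantities by

$$d_i^2=\sum_\ell a_{\ell k}\|x_{s_\ell}-\bar x_i\|^2,\quad e_i^2=\sum_\ell a_{\ell k}\|\psi_{s_\ell}-w_i\|^2,\quad b_i^2=\sum_\ell a_{\ell k}\|x_{s_\ell}-\psi_{s_\ell}\|^2.$$

Jensen's inequality gives $\|w_i-\bar x_i\|\le b_i$. The triangle inequality for standard deviations gives $e_i\le d_i+b_i$. Hence, by (31),

$$b_i\le C\mu\kappa(1+\|w_i\|+e_i)\le C\mu\kappa(1+\|\bar x_i\|+d_i+2b_i).$$

For small $c_0$, the last term can be absorbed on the left. Let $X_i=\mathbb E\|x_i\|^2$ and $\Gamma_i=\mathbb Ed_i^2$. The variance decomposition reads

$$\mathbb E\|\bar x_i\|^2=\bar X_i-\Gamma_i.\tag{33}$$

Since $\mu^2\kappa^2=\mu\epsilon$, we obtain

$$\mathbb Eb_i^2\le C\mu\epsilon(1+\bar X_i),\qquad\mathbb E\|w_i\|^2\le C(\bar X_i+\mu\epsilon).\tag{34}$$

By (8), both $\mathbb E\|g_i(w_i)\|^2$ and $\mathbb E\|v_i\|^2$ are at most $C(1+\bar X_i)$. The Lipschitz bounds give

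$$\|r_i\|\le\mu\delta b_i+\mu^2\kappa\delta\|g_i(w_i)\|+\mu\kappa\delta(d_i+b_i),$$

and therefore

$$\mathbb E\|r_i\|^2\le C\mu\epsilon\,\Gamma_i+C\mu^2\epsilon^2(1+\bar X_i).\tag{35}$$

*Step 3: Stability.* Let $t=(2-\alpha)\mu\lambda/3$, so that $(1-\mu\lambda)^2/(1-t)\le\gamma-2t+C\mu^2$. Apply the inequality $\|a+b\|^2\le\|a\|^2/(1-t)+\|b\|^2/t$ to (32). Using (33) and (35), we find for small $c_0$ that

$$\begin{aligned}X_i&\le\frac{(1-\mu\lambda)^2(\bar X_i-\Gamma_i)+\mu^2\mathbb E\|v_i\|^2}{1-t}+\frac{\mathbb E\|r_i\|^2}t\\&\le(\gamma-t)\bar X_i-\tfrac12\Gamma_i+C\mu\epsilon.\end{aligned}\tag{36}$$

The negative term will absorb the disagreement $\Gamma_i$, so no separate bound on it is needed.

*Step 4: Fourth moment of the linear model.* For independent zero-mean vectors $a$ and $b$, expanding $\mathbb E\|a+b\|^4$ shows that $\|a+b\|_{L^4}^2\le\|a\|_{L^4}^2+3\|b\|_{L^4}^2$. Since $\|v_i^o\|_{L^4}\le2\sigma$, recursion (11) gives

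$$\|y_i\|_{L^4}^2\le(1-\mu\lambda)\max_\ell\|y_{s_\ell}\|_{L^4}^2+12\mu^2\sigma^2.$$

By induction, $\|y_i\|_{L^4}^2\le12\mu\sigma^2/\lambda$. Thus $\mathbb E\|\bar y_i\|^4\le C\mu^2$.

*Step 5: Comparison.* Subtracting (11) from (32) gives

$$x_i-y_i=\big[T(\bar x_i)-T(\bar y_i)+\mu(v_i-v_i^o)\big]+\big[r_i-\mu(f(\bar y_i)-H\bar y_i)\big].$$

The difference $v_i-v_i^o$ has zero conditional mean, and its second moment is at most $\delta^2\mathbb E\|w_i\|^2$. Let $U_i=\mathbb E\|x_i-y_i\|^2$. As in Step 3,

$$\begin{aligned}U_i&\le\frac{(1-\mu\lambda)^2\bar U_i+\mu^2\delta^2\mathbb E\|w_i\|^2}{1-t}+\frac2t\Big(\mathbb E\|r_i\|^2+\mu^2\tau^2\mathbb E\|\bar y_i\|^4\Big)\\&\le\gamma\bar U_i+C_1\epsilon\,\Gamma_i+C_1\mu\epsilon\bar X_i+C_1\mu\epsilon^2\end{aligned}\tag{37}$$

for some constant $C_1\ge1$. Put $C_2=C_1\max\{2,\mu/t\}$ and $L_i=U_i+C_2\epsilon X_i$. Adding $C_2\epsilon$ times (36) to (37) yields

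$$L_i\le\gamma\bar L_i+C\mu\epsilon^2.$$

For $i\le0$, we have $L_i\le C(\Delta^2+\epsilon^2)$. Since $n(s_\ell)\ge n(i)-1$ and $1-\gamma=\alpha\mu\lambda$, induction gives

$$L_i\le C\gamma^{n(i)}\Delta^2+C\epsilon^2.\tag{38}$$

Finally, write $w_i-y_i=(w_i-\bar x_i)+(\bar x_i-\bar y_i)+(\bar y_i-y_i)$. The three second moments are at most $C\mu\epsilon(1+\bar X_i)$, $\bar U_i$, and $C\mu^2$, respectively. Their sum is at most $C(\bar L_i+\epsilon^2)$. Since $\gamma\ge1/2$ for small $c_0$, bound (38) implies (12).

## Appendix B: Proof of Theorem 4

The inequality in (26) follows by diagonalizing $A$. By strong convexity and (8), the random map $w\mapsto w-\mu g_i(w)$ contracts mean-square distances by a factor of at most $1-2\mu\lambda+\mu^2\delta^2\le\beta^2$. Couple the given run with a run that uses the same data but starts from $\{\psi_k^\star\}$. By Minkowski's inequality and induction, their values of $w_i$ differ by at most $\beta^{n(i)-1}\Delta_\star$ in $L^2$. It therefore suffices to treat $\Delta_\star=0$. Let $k=k(i)$ and $v_i=\nabla J_k(w_i)-g_i(w_i)$.

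*Noise level.* We claim that $\|\psi_i-\psi_k^\star\|_{L^2}\le\sigma_\star/\delta$. If this holds for earlier indices, then $\|w_i-w_k^\star\|_{L^2}\le\sigma_\star/\delta$, and (8) gives $\|v_i\|_{L^2}\le2\sigma_\star$. Hence

$$\mathbb E\|\psi_i-\psi_k^\star\|^2\le(1-\mu\lambda)^2\frac{\sigma_\star^2}{\delta^2}+4\mu^2\sigma_\star^2\le\frac{\sigma_\star^2}{\delta^2}.$$

The claim follows, and so does $\|v_i\|_{L^2}\le2\sigma_\star$ for all $i$.

*Variance.* Let $\psi_i^{(j)}$ be the iterate obtained when $g_j$ is replaced by an independent copy. The Efron–Stein inequality [21, Theorem 3.1], applied to each coordinate, states that

$$\mathbb E\|\psi_i-\mathbb E\psi_i\|^2\le\frac12\sum_{j=1}^i\mathbb E\|\psi_i-\psi_i^{(j)}\|^2.$$

At the modified update, $\mathbb E\|\psi_j-\psi_j^{(j)}\|^2=2\mu^2\mathbb E\|v_j\|^2\le8\mu^2\sigma_\star^2$. Let $\pi_{ij}\ge0$ be the coefficient of $\xi_j$ in the solution $z_i$ of (13). The contraction and Minkowski's inequality give, by induction on $i$,

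$$\|\psi_i-\psi_i^{(j)}\|_{L^2}\le\pi_{ij}\,\|\psi_j-\psi_j^{(j)}\|_{L^2}.$$

Theorem 2 with $q_k=1$ and $p_k=1/N$ gives $\sum_j\pi_{ij}^2\le G_{kk}$. Thus every $\psi_i$ has total variance at most $V$. By convexity, so does every $w_i$.

*Mean.* Let $B=\min\{\tau V,\delta\sqrt V\}$. Condition (25) at the point $\mathbb Ew_i$ and the Lipschitz bound give

$$\|\mathbb E\nabla J_k(w_i)-\nabla J_k(\mathbb Ew_i)\|\le B.$$

Therefore

$$\|\mathbb E\psi_i-\psi_k^\star\|\le(1-\mu\lambda)\|\mathbb Ew_i-w_k^\star\|+\mu B.$$

By induction, both norms are at most $B/\lambda$. Combining the mean and variance bounds proves (27).

## Appendix C: Proof of Theorem 5

By Theorem 1, we may replace $w_i-w^o$ by $y_i$ at a cost of $O(\mu^{3/2})$ in the MSD. Consider the sequential schedule in which the agents $k(i)$ are drawn independently and uniformly. Almost every realization satisfies Assumption 1.

*Stationary covariance.* Take (13) with unit noise variance, and let $Q=I-\beta A^{\mathsf T}$. Let $\Sigma_i$ be the covariance of the $N$ latest values after update $i$, averaged over the schedule. With $E_{kk}$ denoting the $k$th diagonal basis matrix,

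$$\Sigma_i=\frac1N\sum_k(I-E_{kk}Q)\Sigma_{i-1}(I-E_{kk}Q)^{\mathsf T}+\frac1NI,\qquad\Sigma_0=0.$$

This map preserves the semidefinite order, and all variances are at most $1/(1-\beta^2)$. Hence $\Sigma_i$ increases to a limit $\Sigma\succeq I/N$, which satisfies

$$Q\Sigma+\Sigma Q^{\mathsf T}=D,\qquad D=\mathrm{diag}(D_k),\qquad D_k\triangleq1+[Q\Sigma Q^{\mathsf T}]_{kk}.\tag{39}$$

Since $p^{\mathsf T}Q=(1-\beta)p^{\mathsf T}$, we get

$$\phi(\beta)\triangleq(1-\beta)\,p^{\mathsf T}\Sigma p=\frac12\sum_kp_k^2D_k.$$

For each schedule, the mean square of the $p$-weighted average of the latest vectors $y_i$ is at most the largest of their mean squares. These quantities are uniformly bounded. Averaging over schedules and applying the reverse Fatou lemma therefore gives

$$\mathrm{MSD}^{\rm wc}\ge\mu\sum_m\frac{u_m^{\mathsf T}Ru_m}{h_m}\,\phi(1-\mu h_m)-O(\mu^{3/2}).\tag{40}$$

*Lower bound.* By (39), the matrix $K=Q\Sigma-D/2$ is skew-symmetric. Moreover,

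$$Q\Sigma Q^{\mathsf T}=\tfrac12DQ^{\mathsf T}+KQ^{\mathsf T},\qquad Q^{\mathsf T}=\Sigma^{-1}\big(\tfrac12D+K^{\mathsf T}\big).\tag{41}$$

Since $\mathrm{Tr}(K\Sigma^{-1})=0$, the second identity gives

$$\omega\triangleq2\,\mathrm{Tr}(D^{-1}KQ^{\mathsf T})=2\|D^{-1/2}K\Sigma^{-1/2}\|_F^2\ge0.$$

Multiply the first identity in (41) by $2D^{-1}$ and take the trace. The result is

$$2\sum_kD_k^{-1}=N+\beta\,\mathrm{Tr}(A)-\omega.$$

The Cauchy–Schwarz inequality now gives

$$\phi(\beta)\ge\frac1{2\sum_kD_k^{-1}}=\frac1{N+\beta\,\mathrm{Tr}(A)-\omega}\ge\frac1{N+\mathrm{Tr}(A)}.\tag{42}$$

Together with (40), this proves (28).

*Equality.* Suppose equality holds in (28). Choose $m$ with $u_m^{\mathsf T}Ru_m>0$. By (40) and (42), we have $\phi(\beta)\to1/(N+\mathrm{Tr}(A))$ along some sequence $\beta\to1$. On this sequence $D$ is bounded, because $p$ is positive. Pass to a subsequence on which $D\to D^*$.

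Both inequalities in (42) become equalities in the limit. Hence $\omega\to0$, and $p_kD_k^*$ does not depend on $k$. Furthermore,

$$\|KQ^{\mathsf T}\|_F^2\le\|K\Sigma^{-1/2}\|_F^2\,\mathrm{Tr}(Q\Sigma Q^{\mathsf T})\le\tfrac12\omega\|D\|\,\mathrm{Tr}(D)\to0.$$

By (41), $Q\Sigma Q^{\mathsf T}\to\frac12D^*(I-A)$. This limit must be symmetric, with diagonal entries $D_k^*-1$. Therefore

$$D_\ell^*a_{\ell k}=D_k^*a_{k\ell},\qquad D_k^*=\frac2{1+a_{kk}}.$$

Since $D_k^*\propto1/p_k$, the first relation is (4), and the second gives $p_k\propto1+a_{kk}$.

Conversely, these two conditions give $p_k/(1+a_{kk})=1/(N+\mathrm{Tr}(A))$ for all $k$. Theorem 3 then yields equality in (28).

## Appendix D: Proof of Theorem 6

By Theorem 1, it suffices to bound the variance of (13) from below, using the same schedule for all modes, and then to sum over (14). Both schedules below are sequential. Remainders are measured in $L^2$, with $\beta$ fixed and $j\to\infty$.

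*Part 1.* Let the agents take turns in cyclic order, and let turn $j$ consist of $j$ consecutive updates by one agent. Denote the last value of that turn by $\zeta_j$. Summing a geometric series gives

$$\zeta_j=\varphi\,\zeta_{j-1}+\xi_j'+o(1),\qquad\varphi=\frac{\beta(1-\theta)}{1-\beta\theta}.$$

Here $\xi_j'$ is independent of $\zeta_{j-1}$, and its variance tends to $q/(1-\beta^2\theta^2)$. Since $1-\varphi=(1-\beta)/(1-\beta\theta)$,

$$\lim_{j\to\infty}\mathbb E\zeta_j^2=\frac q{(1+\beta\theta)(1+\varphi)(1-\beta)}\ge\frac q{2(1+\theta)(1-\beta)}.$$

Summing over the modes gives $\mu\,\mathrm{Tr}(H^{-1}R)/[2(1+\theta)]$. Comparison with (15) for $p_k=1/N$ proves (29).

*Part 2.* Fix $k$. In cycle $j$, let agent $k$ update once, producing $\zeta_j$, and then let the other agents perform $j$ sweeps. We may set the noise of the other agents to zero, since this can only reduce the variance.

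The vector with entries $\zeta_jG_{\ell k}/G_{kk}$ is fixed by the update of every agent $\ell\ne k$. Each sweep reduces the maximum deviation from this vector by a factor $\beta$. Since $[\beta A^{\mathsf T}G]_{kk}=G_{kk}-1$, we obtain

$$\zeta_{j+1}=(1-G_{kk}^{-1})\,\zeta_j+\xi_{j+1}'+o(1),$$

where $\xi_{j+1}'$ is independent of $\zeta_j$ and has variance $q_k$. The limiting variance is

$$\frac{q_k}{1-(1-G_{kk}^{-1})^2}\ge\frac{q_kG_{kk}}2.$$

Applying (20), summing over the modes, and maximizing over $k$ proves (30).

## References

[1] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks — Part I: Modeling and stability analysis," arXiv:1312.5434.

[2] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks — Part II: Performance analysis," arXiv:1312.5438.

[3] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks — Part III: Comparison analysis," arXiv:1312.5439.

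[4] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Math. Programming*, vol. 27, 1983.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[6] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous distributed optimization," arXiv:2303.18034.

[7] Y. Zhou and S. Pu, "Asynchronous decentralized SGD under non-convexity: A block-coordinate descent framework," arXiv:2505.10322.

[8] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, "Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions," *J. Mach. Learn. Res.*, vol. 21, 2020.

[9] X. Lian, W. Zhang, C. Zhang, and J. Liu, "Asynchronous decentralized parallel stochastic gradient descent," in *Proc. ICML*, 2018.

[10] M. Even, A. Koloskova, and L. Massoulié, "Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization," in *Proc. AISTATS*, 2024.

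[11] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, 2013.

[12] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms with decaying step size in multiagent networks," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[13] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422.

[14] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[15] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[16] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, 1993.

[17] S. L. Adler, "Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions," *Phys. Rev. D*, vol. 23, 1981.

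[18] M. J. Johnson, J. Saunderson, and A. S. Willsky, "Analyzing Hogwild parallel Gaussian Gibbs sampling," in *Proc. NIPS*, 2013.

[19] D. Elboim, Y. Peres, and R. Peretz, "The asynchronous DeGroot dynamics," arXiv:2209.05764.

[20] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
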